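# When Near-Optimal Model Updates Must Leak Membership: A Characterization for Bayesian Binary Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Membership-inference (MI) attacks become stronger when the attacker sees a model before and after an update. This is known for particular training algorithms, which leaves open whether a better algorithm could avoid the leak. We settle this question for asymptotically optimal learners in every Bayesian binary prediction problem with a known input distribution, squared loss, and an i.i.d. dataset growing from $N$ to $2N$ records. The answer depends on one number, the average variance of the Bayes predictor.

If this variance is bounded away from zero, every learner whose average risk is within a small $\eta$ of the Bayes risk is exposed. At a constant fraction of times, comparing two models identifies a constant fraction of the records added between them, with false-positive rate $O(\eta+1/N)$. The attacker is computationally unbounded, and knows the prior, the data distribution and an arbitrarily small constant fraction of the original training set. If the variance tends to zero, some asymptotically optimal learner gives vanishing advantage even to an attacker who sees all models and all other records. So under updates there is no intermediate case, although there is one for a single model.

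When the Bayes error in a known, bounded, $d$-dimensional feature space is of order $d/N$, a simple black-box attack needs neither training records nor labels. It succeeds for large $d$ once $\eta\ll(d/N)^2$, and this threshold is tight for histograms.

## 1 Introduction

A membership-inference attack decides whether a given record was used to train a model [19]. Deployed models are retrained as data arrives, so an attacker usually sees several versions. Jagielski, Wu, Oprea, Ullman and Geambasu [11] showed that comparing versions makes the attack much stronger. They measured this effect for gradient-based training and proved it for mean estimation. The same effect appears in the simplest prediction problem.

**Example 1.** Inputs fall into $d$ equally likely cells, and the model predicts a smoothed average of the labels in each cell. With $N=1000d$ records, one model says little about any individual. Now add $w\ll d$ records and retrain. The prediction changes in about $w$ cells, which contain almost all the new records. A fresh record lands in one of these cells with probability at most $w/d$.

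This attack is fragile. It fails if the learner perturbs every cell slightly. The learner could also delay its updates, correlate its noise over time, or publish a distilled model. A practitioner therefore needs to know whether leakage from updates is a defect of particular algorithms or a consequence of keeping the model accurate.

This paper answers that question for all binary prediction problems with a prior and a known input distribution. We allow arbitrary learners, and measure their *regret*: the average amount by which their squared loss exceeds that of the Bayes predictor on the same data. The deciding quantity is the variance term in the bias–variance decomposition of the Bayes predictor. Our contributions are as follows.

1. **Non-vanishing variance forces exposure** (Theorem 1). Against any learner with small regret $\eta$, at a constant fraction of times, two models give an attack with constant recall and false-positive rate $O(\eta+1/N)$. The attacker knows the prior, the data distribution and a small fixed fraction of the original training set. It need not be efficient.

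2. **Vanishing variance allows protection** (Theorem 3). Some learner, not necessarily efficient, then has vanishing regret and gives vanishing advantage to an attacker who knows every other record. The two theorems give an exact characterization (Corollary 4). It is false for single models (Proposition 5).

3. **Parametric problems admit a simple attack** (Theorem 2). Suppose the Bayes error in a known, bounded, $d$-dimensional feature space is of order $d/N$, with $d$ large. Then it suffices to check whether the projected prediction at the target has moved. This works against every learner with regret well below $(d/N)^2$, and no better threshold holds in general.

4. **Differential privacy has a cost in every problem of non-vanishing variance** (Corollary 7). For any fixed $\varepsilon$ and small constant $\delta$, private models have regret bounded away from zero.

The main difficulty is that the problem is arbitrary. There is no parameter vector to correlate with, and the variance might come from a few directions or a few records, which a learner could hide cheaply. We rule this out with a general fact about Bayes predictors (Lemma A.3). Where the learning curve has no jump, two correctly distributed datasets that share most of their records give nearly the same predictor, *however they are coupled*.

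## 2 Related Work

**Membership inference with model updates.** Salem et al. [18] reconstruct update sets, and Jagielski et al. [11] combine standalone scores across updates. Michel, Basu and Kaufmann [14] derive the optimal test against exact running means. Fu et al. [10] study attacks under insertions and removals. These works attack specified training procedures. Our attacks take differences between two models, as ScoreDiff and Back-Front do in [11], but their guarantees cover every accurate learner.

**Tracing and memorization.** Fingerprinting attacks [4, 6] apply to all accurate estimators of high-dimensional means, and extend to hard instances of convex optimization [1]. Feldman [8], Brown et al. [3], and Feldman, Kornowski and Lyu [9] prove that accurate learning requires memorization for certain families of priors. We follow [8, 3] in comparing learners with the best learner for a prior. These results concern one model and specific families of problems. To our knowledge, no earlier result determines which problems force an accurate sequence of models to leak membership.

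**Differentially private ML.** Lower bounds under continual observation [12, 5] use specially constructed streams and worst-case privacy. Our streams are i.i.d., and our attacker neither chooses records nor knows most of them. Our defense combines the stability of bagging [20] with noisy knowledge transfer [16]. Its guarantee is a form of on-average KL privacy [21].

**Techniques.** Lemma A.2 is a conditional version of the standard bound on prediction risk by mutual information [23, 22], and is related to the pinning lemma [15]. Reeves and Pfister [17] bound influences by increments of a monotone estimation-error curve in their work on Reed–Muller codes, and we use the same idea. We also use Marton's transportation inequality [13]. We believe the coupling bound (Lemma A.3) and its use to construct an attack (Lemma A.5) are new.

## 3 MI with Model Updates

### 3.1 Background

A *problem* consists of a known input distribution $\mu$ on a standard Borel space $\mathcal X$ and a prior over measurable functions $\theta:\mathcal X\to[-1,1]$. Under $P_\theta$, a record $z=(x,y)$ has $x\sim\mu$, $y\in\{\pm1\}$ and $\mathbb E[y\mid x]=\theta(x)$. We draw $\theta$ from the prior, and then $Z_1,Z_2,\dots$ i.i.d. from $P_\theta$. All probabilities include the draw of $\theta$. Norms and inner products are those of $L^2(\mu)$, and logarithms are natural.

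The risk of a model $f$ is $\mathbb E(y-f(x))^2$. Given a dataset $S$, it is minimized by the *Bayes predictor* $m(S)=\mathbb E[\theta\mid S]$. Write $m_n=m(Z_1,\dots,Z_n)$. The learning curve and the variance are
$$R(n)=\mathbb E\|m_n-\theta\|^2,\qquad V(n)=\mathbb E\big\|m_n-\mathbb E[m_n\mid\theta]\big\|^2 .$$
They satisfy $0\le V(n)\le R(n)\le1$.

For a fixed orthogonal projection $\Pi$, put $R_\Pi(n)=\mathbb E\|\Pi(m_n-\theta)\|^2$. Since $(m_n)$ is a martingale,
$$\mathbb E\|\Pi(m_n-m_{n'})\|^2=R_\Pi(n')-R_\Pi(n)\qquad(n'\le n).\tag{1}$$

### 3.2 Threat Model

The original training set is $Z_1,\dots,Z_N$, and $N$ further records arrive one at a time. At each time $n\in(N,2N]$, the *learner* has a deployed model $f_n\in L^2(\mu)$. This may be any function of $Z_1,\dots,Z_n$ and an independent secret seed. In particular, the learner may know the prior, keep all its data, and leave the model unchanged for as long as it likes.

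The risk of $f_n$ exceeds that of $m_n$ by $\eta_n=\mathbb E\|f_n-m_n\|^2$. The learner's *regret* and the problem's *average variance* are
$$\frac1N\sum_{n=N+1}^{2N}\eta_n\qquad\text{and}\qquad \bar V=\frac1N\sum_{n=N+1}^{2N}V(n).$$
By (1), recomputing the Bayes predictor after every $t$ records has regret at most $tR(N)/N$. So vanishing regret permits update sets of any size $o(N)$. By Pinsker's inequality, regret is at most twice the corresponding regret in cross-entropy, so our attacks also apply to that loss.

We consider two attackers. Both know the problem and $\theta$.

- A **$\beta$-attacker** knows the first $b=\lfloor\beta N\rfloor$ records and has query access to two models. We write $G=(\theta,Z_1,\dots,Z_b)$ for its side information.
- An **informed attacker** knows all models and all records other than the one being tested.

We let attackers compute inner products with a model exactly. These are averages of predictions, so they can be estimated to any accuracy by queries.

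### 3.3 Formalization of MI under Model Updates

**The window experiment.** Fix $N<n-w<n\le2N$. The attacker receives $f_{n-w}$, $f_n$ and a target $z$. In the IN case, $z=Z_j$ for a uniform $j\in(n-w,n]$. In the OUT case, $z$ is a fresh draw from $P_\theta$. TPR and FPR are the probabilities of answering IN in the two cases. This is the single-update experiment of [11], with the window as the update set. Constant TPR with vanishing FPR means constant recall with precision tending to one.

**The informed experiment.** Fix $j\le2N$. The informed attacker receives either $Z_j$ or a fresh record. The learner's *informed advantage* is the supremum of $\mathrm{TPR}-\mathrm{FPR}$ over $j$ and over attackers. It also bounds $\mathrm{TPR}-\mathrm{FPR}$ for a $\beta$-attacker in every window experiment.

## 4 Attack Algorithms

### 4.1 Probe Attacks

A *probe* assigns to each record $z$ a function $\psi(z)\in L^2(\mu)$, which may depend on $G$. It has *size $B$* if
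$$\|\psi(z)\|^2\le B\ \text{ for all }z,\qquad \mathbb E_{z\sim P_\theta}\langle\psi(z),u\rangle^2\le\|u\|^2\ \text{ for all }u .$$

> **Probe attack with threshold $\tau$.** Answer IN if and only if $|\langle\psi(z),\,f_n-f_{n-w}\rangle|\ge\tau$.

A learner can often change its predictions on the training inputs without changing its risk. The probe therefore averages predictions over many inputs. The signal it looks for is the *self-influence*
$$X_n=\langle\psi(Z_n),\,m_n-m_{n-1}\rangle .$$
A member's score is close to its self-influence, which does not shrink with the window. A non-member's score is controlled by the distance between the two models, which does.

### 4.2 An Attack for Every Problem of Non-Vanishing Variance

**Theorem 1.** *For all $v\in(0,1]$ and $\beta\in(0,1/2]$ there are $c,C>0$ with the following property. Take any problem with $\bar V\ge v$ and any $\eta\in[1/N,c]$. There are a window length $w\le C\eta N$ and a probe attack by a $\beta$-attacker for each time $n$ such that, against every learner with regret at most $\eta$,*
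$$\mathrm{TPR}\ge c\qquad\text{and}\qquad\mathrm{FPR}\le C\eta$$
*for at least $vN/8$ times $n$.*

The attacks do not depend on the learner, and the constants do not depend on the problem. The constants in our proof deteriorate exponentially in $1/v^2$.

*Proof sketch.* At most times the learning curve has slope $O(1/N)$. Much of the variance then comes from interactions among boundedly many records. Fixing $\beta N$ records turns a constant part of it into a sum of single-record effects $\phi(Z_i)$.

Suppose this sum were concentrated on $o(N)$ directions or $o(N)$ records. We could then make the dataset independent of a noisy copy of the sum by changing only $o(N)$ records. That would move the Bayes predictor substantially, contradicting Lemma A.3. So we can delete the leading directions and the unusually large values of $\phi$ at little cost. What remains is a probe of size $N$ with constant expected self-influence. Appendix A gives the full proof. ∎

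### 4.3 An Attack without Training Records or Labels

Let $e_1,\dots,e_d$ be orthonormal features in $L^2(\mu)$, and let $\Pi$ project onto their span. The probe $k_x=\sum_le_l(x)e_l$ gives the score
$$\big|\Pi(f_n-f_{n-w})(x)\big| .$$
For models that are linear in the features, computing this takes one query to each model. It is then the absolute value of ScoreDiff [11] for the score $yf(x)$.

**Theorem 2.** *For every $\kappa\ge1$ there are $c,C>0$ with the following property. Suppose that $d\le N$, that $\sum_le_l(x)^2\le\kappa d$ for all $x$, and that $R_\Pi(2N)\ge d/(\kappa N)$. For every $\xi\in[1/d,c]$ there is a window length $w\le C\xi d$ such that the probe $k_x$ with threshold $d/(12\kappa N)$ achieves*
$$\mathrm{TPR}\ge\frac1{64\kappa^3}\qquad\text{and}\qquad\mathrm{FPR}\le C\xi$$
*against every learner with regret at most $\xi(d/N)^2$. Both rates are averaged over $n\in(N+w,2N]$.*

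Neither $\theta$ nor the learner's models need lie in the span of the features. The bound $R_\Pi(n)\le d/n$ always holds, so the hypothesis says that the prior does not make these $d$ coefficients much easier to learn than usual. The proof is in Appendix B.

## 5 Evaluation

We evaluate the attacks analytically, through four questions.

- **Q1:** Can a learner escape when the variance is small? (Section 5.1)
- **Q2:** Are updates needed, and are the rates tight? (Section 5.2)
- **Q3:** Which familiar problems are exposed? (Section 5.3)
- **Q4:** What follows for differential privacy? (Section 5.4)

### 5.1 Protection at Small Variance

**Theorem 3.** *For every problem and every $\gamma\in[1/N,1]$, some learner has regret at most $40\gamma+6\bar V$ and informed advantage at most $\sqrt{\bar V/\gamma^3}$. In particular, both can be made $O(\bar V^{1/5}+1/N)$.*

*Proof sketch.* The learner updates about $1/\gamma$ times. At each update it averages the Bayes predictor over subsamples that omit about $\gamma N$ records. This converts small variance into small sensitivity to any one record. It uses the average to assign noisy labels to fresh inputs, and releases a model computed from those examples alone. About $N/\gamma$ examples suffice, because the data holds only $O(N)$ bits about $\theta$. Appendix C gives the full proof. ∎

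Consider a sequence of problems indexed by $N$. Call a sequence of learners *$\beta$-exposed* if, along some subsequence, $\beta$-attackers achieve $\mathrm{FPR}\to0$ in window experiments with TPR bounded away from zero.

**Corollary 4.** *For every sequence of problems and every $\beta\in(0,1/2]$, the following are equivalent.*

1. *$\bar V\to0$.*
2. *Some learners have vanishing regret and vanishing informed advantage.*
3. *Some learners have vanishing regret and are not $\beta$-exposed.*

*Proof.* Theorem 3 shows that (1) implies (2). The informed advantage bounds every window experiment, so (2) implies (3). If (1) fails, then $\bar V\ge v>0$ along a subsequence. Apply Theorem 1 there, with $\eta$ the larger of the regret and $1/N$. This shows that (3) fails. ∎

**Q1 answer:** Yes, and only then. For asymptotically optimal learners, avoiding exposure to the weak attacker is possible exactly when defeating the informed attacker is possible.

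### 5.2 Advantage from Updates

The *histogram problem* makes Example 1 precise. Here $\mu$ is uniform on $[d]$, with $d\le N$, and the values $\theta(x)$ are independent and uniform on $[-1,1]$.

**Proposition 5.** *The histogram problem has $\bar V=\Theta(d/N)$ and satisfies the hypotheses of Theorem 2 with $\kappa=6$. Moreover, for $\beta\le1/2$:*

1. *A $\beta$-attacker who sees only the exact Bayes predictor $m_n$ has $\mathrm{TPR}\le\mathrm{FPR}+2\sqrt{\mathrm{FPR}\cdot d/N}$.*
2. *If $N/d$ is bounded and the regret tends to zero, a probe attack has $\mathrm{TPR}\to1$ and $\mathrm{FPR}\to0$, averaged over $n$.*
3. *Recomputing the Bayes predictor after every $t=\xi d$ records has regret at most $\xi(d/N)^2$. Against this learner, a $\beta$-attacker has $\mathrm{TPR}\le\mathrm{FPR}+\sqrt{2\,\mathrm{FPR}/\xi}$ in every window experiment, even if it sees all models.*

The proof is in Appendix D.

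**Q2 answer:** Updates are needed. When $N/d$ is a large constant, one optimal model gives only a small advantage, but every asymptotically optimal sequence allows nearly perfect inference. By part 3, the threshold $(d/N)^2$ and the linear dependence of FPR on regret cannot be improved in general.

### 5.3 Impact of the Learning Problem

**Proposition 6.** *Let $\mu$ be uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$, with $d\ge2$, and let $\Pi$ project onto linear functions. For every rotation-invariant prior,*
$$R_\Pi(2N)\ge\tfrac12\,2^{-4(2N+1)/(d-1)}\;\mathbb E\|\Pi\theta\|^2 .$$

The proof is in Appendix D. So Theorem 2 applies with constant $\kappa$ whenever $d\le N=O(d)$ and the linear part of $\theta$ does not vanish. This covers halfspaces and logistic models with a uniformly random unit weight vector. It also covers networks of any depth with an isotropic Gaussian first layer and a non-vanishing linear part.

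In contrast, let $\theta$ be a uniformly random parity of $d=\lfloor3N/2\rfloor$ uniform bits. For $n\le d$ we have $\|m_n\|^2\le2^{n-d}$. For $n\ge d$ we have $m_n=\theta$ except with probability $2^{d-n}$. Hence $\bar V=O(1/N)$ and Theorem 3 applies, even though the average Bayes error is constant.

**Q3 answer:** Standard models with about as many inputs as records are exposed. The parity example shows that neither the number of parameters nor the Bayes error decides the matter.

### 5.4 Differential Privacy

**Corollary 7.** *For every $v>0$ there is $c'>0$ with the following property. If $\bar V\ge v$ and each model $f_n$, taken alone, is $(\varepsilon,\delta)$-differentially private with $\delta\le c'$, then the regret is at least $c'e^{-\varepsilon}-1/N$.*

*Proof.* Running the learner with an independent seed for each $n$ does not change its regret. The pair $(f_{n-w},f_n)$ is then $(\varepsilon,\delta)$-private with respect to replacing any record in the window. Hence $\mathrm{TPR}\le e^\varepsilon\,\mathrm{FPR}+\delta$. Let $\eta$ be the regret plus $1/N$, and apply Theorem 1 with $\beta=1/2$. Either $\eta>c$ or $c\le e^\varepsilon C\eta+\delta$. Take $c'=c/(2\max\{C,1\})$. ∎

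**Q4 answer:** Unless the variance vanishes, no fixed privacy budget is compatible with asymptotic optimality.

## 6 Conclusions

In Bayesian binary prediction with a known input distribution, the variance of the Bayes predictor determines whether asymptotically optimal updates must leak membership. When it does not vanish, no choice of noise, update schedule or hidden state prevents exposure at vanishing cost.

The results have limits. Theorem 1 uses a fraction of the original training set, and we do not know whether this is necessary. The general attack and the defense may be computationally inefficient. The defense protects randomly drawn records, and we do not prove that it can be strengthened to worst-case differential privacy. Finally, we do not cover learners that are near-optimal only in 0/1 loss.

## References

1. I. Attias, G. K. Dziugaite, M. Haghifam, R. Livni, D. M. Roy. Information complexity of stochastic convex optimization: applications to generalization, memorization, and tracing. ICML 2024.
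2. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
3. G. Brown, M. Bun, V. Feldman, A. Smith, K. Talwar. When is memorization of irrelevant training data necessary for high-accuracy learning? STOC 2021.
4. M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.
5. E. Cohen, X. Lyu, J. Nelson, T. Sarlós, U. Stemmer. Lower bounds for differential privacy under continual observation and online threshold queries. COLT 2024.
6. C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS 2015.
7. B. Efron, C. Stein. The jackknife estimate of variance. *Annals of Statistics*, 1981.
8. V. Feldman. Does learning require memorization? A short tale about a long tail. STOC 2020.
9. V. Feldman, G. Kornowski, X. Lyu. Trade-offs in data memorization via strong data processing inequalities. COLT 2025.
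10. J. Fu, X. Deng, Y. Hong, W. H. Wang. Timing is everything: inferring temporal membership in continually updated models. arXiv:2611.05781.
11. M. Jagielski, S. Wu, A. Oprea, J. Ullman, R. Geambasu. How to combine membership-inference attacks on multiple updated models. arXiv:2205.06369.
12. P. Jain, S. Raskhodnikova, S. Sivakumar, A. Smith. The price of differential privacy under continual observation. ICML 2023.
13. K. Marton. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 1986.
14. T. Michel, D. Basu, E. Kaufmann. Sequential membership inference attacks. arXiv:2602.16596.
15. A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 2008.
16. N. Papernot, M. Abadi, Ú. Erlingsson, I. Goodfellow, K. Talwar. Semi-supervised knowledge transfer for deep learning from private training data. ICLR 2017.
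17. G. Reeves, H. D. Pfister. Reed–Muller codes on BMS channels achieve vanishing bit-error probability for all rates below capacity. *IEEE Transactions on Information Theory*, 2024.
18. A. Salem, A. Bhattacharya, M. Backes, M. Fritz, Y. Zhang. Updates-Leak: data set inference and reconstruction attacks in online learning. USENIX Security 2020.
19. R. Shokri, M. Stronati, C. Song, V. Shmatikov. Membership inference attacks against machine learning models. IEEE S&P 2017.
20. J. A. Soloff, R. F. Barber, R. Willett. Bagging provides assumption-free stability. *JMLR*, 2024.
21. Y.-X. Wang, J. Lei, S. E. Fienberg. On-average KL-privacy and its equivalence to generalization for max-entropy mechanisms. Privacy in Statistical Databases 2016.
22. A. Xu, M. Raginsky. Minimum excess risk in Bayesian learning. *IEEE Transactions on Information Theory*, 2022.
23. Y. Yang, A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 1999.

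## Appendix A. Proof of Theorem 1

We split the proof into five lemmas. Lemma A.1 analyzes an arbitrary probe. Lemmas A.2 and A.3 show that the Bayes predictor is insensitive to changing few records. Lemmas A.4 and A.5 construct a good probe at many times.

We use three standard facts.

**Second-moment bound.** If $\mathbb E|X|\ge a>0$, then Cauchy–Schwarz gives
$$\Pr[|X|\ge a/2]\ge \frac{a^2}{4\,\mathbb EX^2}.\tag{2}$$

**Hoeffding decomposition** [7]. Conditionally on $\theta$,
$$m_n=\sum_{I\subseteq[n]}h_{|I|}(Z_I),\tag{3}$$
where each $h_r$ is a symmetric $L^2(\mu)$-valued kernel with mean zero in each argument. The terms are orthogonal. Conditioning further on $(Z_i)_{i\in K}$ keeps exactly the terms with $I\subseteq K$. With $v_r=\binom nr\mathbb E\|h_r\|^2$, we have $V(n)=\sum_{r\ge1}v_r$.

**Marton's inequality** [13; 2, Chapter 8]. If $P$ is a product measure on $k$ coordinates and $P'$ is any probability measure on the same space, they have a coupling with expected Hamming distance at most $\sqrt{k\,\mathrm{KL}(P'\|P)/2}$.

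### A.1 Analysis of a Probe

**Lemma A.1.** *Let $\psi$ be a probe of size $B$ with values in the range of a fixed orthogonal projection $\Pi$. Put $\Delta=R_\Pi(n-w)-R_\Pi(n)$ and $\rho=2(\eta_n+\eta_{n-w})$. The probe attack satisfies*
$$\mathrm{FPR}\le\frac{2(\Delta+\rho)}{\tau^2},\qquad 
\mathrm{TPR}\ge\Pr[|X_n|\ge3\tau]-\frac\Delta{\tau^2}-\Big(1+3\sqrt{B/w}\Big)\frac{\sqrt\rho}\tau .$$

*Proof.* Let $e=(f_n-m_n)-(f_{n-w}-m_{n-w})$, so that $\mathbb E\|e\|^2\le\rho$. Given $G$, a fresh target is independent of the models. Its score therefore has second moment at most $\mathbb E\|\Pi(f_n-f_{n-w})\|^2\le2\Delta+2\rho$. Markov's inequality gives the bound on FPR.

For $j$ in the window, let $m_n^{-j}$ be the Bayes predictor of the first $n$ records with $Z_j$ removed. The signed score of $Z_j$ is
$$\langle\psi(Z_j),m_n-m_n^{-j}\rangle+\langle\psi(Z_j),m_n^{-j}-m_{n-w}\rangle+\langle\psi(Z_j),e\rangle .$$
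By exchangeability, the first term has the law of $X_n$.

In the second term, $Z_j$ is independent of $m_n^{-j}-m_{n-w}$ given $G$. By (1), this term has second moment at most $\Delta$. Its magnitude exceeds $\tau$ with probability at most $\Delta/\tau^2$.

In the third term, $e$ may depend on the whole window, so we need a uniform bound. Let
$$\Gamma=\sup_{\|u\|\le1}\frac1w\sum_{j=n-w+1}^n|\langle\psi(Z_j),u\rangle| .$$
Symmetrization and the contraction principle [2, Chapter 11], with independent uniform signs $s_j$, give
$$\mathbb E[\Gamma\mid G]\le1+\frac2w\,\mathbb E\Big[\Big\|\sum_js_j\psi(Z_j)\Big\|\ \Big|\ G\Big]\le1+2\sqrt{B/w}.$$
Replacing one record changes $\Gamma$ by at most $\sqrt B/w$, so the Efron–Stein inequality gives $\mathrm{Var}(\Gamma\mid G)\le B/w$. Hence $(\mathbb E\Gamma^2)^{1/2}\le1+3\sqrt{B/w}$.

For uniform $j$, the expected magnitude of the third term is at most $\mathbb E[\Gamma\|e\|]\le(1+3\sqrt{B/w})\sqrt\rho$. Markov's inequality and a union bound finish the proof. ∎

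### A.2 The Bayes Predictor under Couplings

The next lemma says that a small amount of advice can be replaced by a few more examples. For a random function $g:\mathcal X\to[-1,1]$, write $\mathrm{err}(U)=\mathbb E\|g-\mathbb E[g\mid U]\|^2$.

**Lemma A.2.** *Let $U,T$ be random variables, and suppose that given $(g,U,T)$, the sample $W$ consists of $s$ i.i.d. records from $P_g$. Then*
$$\mathrm{err}(U,W)\le\mathrm{err}(U,T)+\frac2s\,I(T;W\mid U),\qquad I(T;W\mid U)\le I(T;g\mid U).$$

*Proof.* Write $W=(x_l,y_l)_{l\le s}$. Each $x_l$ is independent of $(g,U,T,W_{<l})$. The chain rule and Pinsker's inequality give
$$I(T;W\mid U)=\sum_lI(T;y_l\mid U,W_{<l},x_l)\ge\frac12\sum_l\mathbb E\big\|\mathbb E[g\mid U,T,W_{<l}]-\mathbb E[g\mid U,W_{<l}]\big\|^2 .$$
The $l$-th expectation equals $\mathrm{err}(U,W_{<l})-\mathrm{err}(U,T,W_{<l})$, which is at least $\mathrm{err}(U,W)-\mathrm{err}(U,T)$. The second claim is the data-processing inequality. ∎

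Let $H_2$ denote the binary entropy function.

**Lemma A.3.** *Let $(\theta,S,S')$ have any joint law in which $\theta$ follows the prior and each of $S,S'$ has law $P_\theta^n$ given $\theta$. Suppose $S$ and $S'$ differ in at most $\epsilon n$ positions in expectation, where $\epsilon\le1/2$. Then for every integer $s\ge1$,*
$$\mathbb E\|m(S)-m(S')\|^2\le16\Big(R(n)-R(n+2s)+\frac{5nH_2(\epsilon)}s\Big).$$

*Proof.* Let $J$ be the set of positions where $S$ and $S'$ differ, and let $U=(J,S_{J^c})=(J,S'_{J^c})$ be their common part. Subadditivity and concavity of entropy give $H(J)\le nH_2(\epsilon)$.

We first show that
$$I(S;\theta\mid U)\le H(J)+\mathbb E|J|\ln2.\tag{4}$$
Let $\nu$ be the law of an input from $\mu$ with an independent uniform label, so that $dP_\theta/d\nu\le2$. For a fixed set $K$, put $p_K=\Pr[J=K\mid\theta,S_{K^c}]$. Given $\theta$, $S_{K^c}$ and the event $J=K$, the density of $S_K$ with respect to $\nu^{|K|}$ is at most $2^{|K|}/p_K$. Conditional mutual information is at most the expected KL divergence from any reference measure determined by $U$. Therefore
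$$I(S;\theta\mid U)\le\mathbb E|J|\ln2+\sum_K\mathbb E\big[p_K\ln(1/p_K)\big].$$
Since $\mathbb Ep_K=\Pr[J=K]$, Jensen's inequality bounds the sum by $H(J)$. This proves (4).

Now draw two further samples $W,W'\sim P_\theta^s$, independent of each other and of everything else given $\theta$. Apply Lemma A.2 with $g=\theta$ twice. With side information $U$, advice $S$ and sample $W$, it gives
$$\mathrm{err}(U,W)\le R(n)+\tfrac2s\big(H(J)+\epsilon n\ln2\big).$$
With side information $(S,W)$, advice $J$ and sample $W'$, it gives
$$\mathrm{err}(S,J,W)\ge R(n+2s)-\tfrac2sH(J).$$

Let $q=\mathbb E[\theta\mid S,J,W]$ and $q_0=\mathbb E[\theta\mid U,W]$. Both $m(S)$ and $q_0$ are functions of $(S,J,W)$, so
$$\mathbb E\|m(S)-q\|^2=R(n)-\mathrm{err}(S,J,W),\qquad\mathbb E\|q_0-q\|^2=\mathrm{err}(U,W)-\mathrm{err}(S,J,W).$$
Because $2\epsilon\ln2\le H_2(\epsilon)$, each is at most $D:=R(n)-R(n+2s)+5nH_2(\epsilon)/s$. Thus $\mathbb E\|m(S)-q_0\|^2\le4D$.

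The same argument applies to $S'$, with the same $q_0$. The triangle inequality gives the claim. ∎

### A.3 Constructing the Probe

Put $A=8/v$. Call $n\in(N,2N]$ *good* if $V(n)\ge v/2$ and
$$|R(n')-R(n)|\le A|n'-n|/N\quad\text{for all }n'\ge0.\tag{5}$$

**Lemma A.4.** *If $\bar V\ge v$, at least $vN/4$ times are good.*

*Proof.* Since $V\le1$, at least $vN/2$ times have $V(n)\ge v/2$.

Consider the times that violate (5) with some $n'<n$. Take the largest, remove its interval $(n',n]$, and repeat. The removed intervals are disjoint and cover all these times. On each, $R$ drops by more than $A/N$ times the length. The total drop is at most $1$, so the total length is at most $N/A$.

Violations with $n'>n$ are handled symmetrically. So at most $2N/A=vN/4$ times violate (5). ∎

**Lemma A.5.** *There are $a>0$ and $N_0$, depending only on $v$ and $\beta$, such that for $N\ge N_0$ every good time $n$ has a probe of size $N$ with $\mathbb EX_n\ge a$.*

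*Proof.* Define
$$\phi(z)=\mathbb E[m_n\mid G,Z_n=z]-\mathbb E[m_n\mid G].$$
By symmetry, any index in $(b,n]$ gives the same function. We abbreviate $\phi(Z_n)$ to $\phi$. It has mean zero given $G$. Note that $n-b\ge N/2$.

*Step 1: $\phi$ carries constant variance.* In the decomposition (3), the terms containing $Z_n$ have total squared norm
$$\sum_r\frac rn\,v_r=\mathbb E\big\|m_n-\mathbb E[m_n\mid\theta,Z_1,\dots,Z_{n-1}]\big\|^2\le\mathbb E\|m_n-m_{n-1}\|^2\le\frac AN .$$
So $\sum_rrv_r\le2A$. With $r_0=\lceil8A/v\rceil$, this gives $\sum_{1\le r\le r_0}v_r\ge v/2-v/4=v/4$.

The function $\phi$ is the sum of the terms with $n\in I\subseteq[b]\cup\{n\}$. Therefore
$$\mathbb E\|\phi\|^2=\sum_{r\ge1}\frac rn\cdot\frac{\binom b{r-1}}{\binom{n-1}{r-1}}\,v_r .$$
For large $N$ we have $b-r_0\ge\beta N/2$. The ratio of binomial coefficients is then at least $(\beta/4)^{r_0}$ for $r\le r_0$, and it is always at most $1$. Hence
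$$\sigma\le N\,\mathbb E\|\phi\|^2\le A,\qquad\text{where }\sigma=\tfrac v8(\beta/4)^{r_0}.\tag{6}$$

*Step 2: a correlation bound.* Let $L\ge4A$ be a constant to be chosen, and put $\epsilon=\sqrt{A/L}$. Let $S=(Z_1,\dots,Z_n)$. Take $s=\lceil N\sqrt{H_2(\epsilon)}\rceil$ in Lemma A.3 and use (5). Every $S'$ as in that lemma satisfies
$$\mathbb E\|m(S)-m(S')\|^2\le\omega:=16\Big((2A+10)\sqrt{H_2(\epsilon)}+2A/N\Big).$$
Choose $L$ and $N_0$ large enough that $\omega\le\sigma/24$.

Suppose a random $Y\in L^2(\mu)$ has mean zero given $G$, and is independent of some such $S'$ given $G$. Then $\mathbb E\langle m(S'),Y\rangle=0$, so
$$\mathbb E\langle m_n,Y\rangle\le\sqrt{\omega\,\mathbb E\|Y\|^2}.\tag{7}$$
In both applications below, $S'$ keeps the first $b$ records of $S$.

*Step 3: unusually influential records contribute little.* Call $z$ *heavy* if $N\|\phi(z)\|^2>L$, and *light* otherwise. By (6), a record is heavy with probability at most $\epsilon^2$. Let $Y$ be $\sum_{i=b+1}^n\phi(Z_i)\mathbf 1[Z_i\text{ heavy}]$ minus its conditional mean given $G$.

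For $i>b$, draw a fresh $Z_i''\sim P_\theta$. Set $Z_i'=Z_i$ if both $Z_i$ and $Z''_i$ are light, and set $Z'_i=Z''_i$ otherwise. Given $G$, the record $Z_i'$ has law $P_\theta$ whether we condition on $Z_i$ being light or on any heavy value of $Z_i$. The coordinates are conditionally independent. So $S'$ has the correct law and is independent of $Y$ given $G$. It differs from $S$ in at most $2\epsilon^2n\le\epsilon n$ positions in expectation.

Put $\alpha_1=(n-b)\,\mathbb E\big[\|\phi\|^2\mathbf 1[Z_n\text{ heavy}]\big]$. By the definition of $\phi$, we have $\mathbb E\langle m_n,Y\rangle=\alpha_1$. Also $\mathbb E\|Y\|^2\le\alpha_1$. So (7) gives $\alpha_1\le\omega$.

*Step 4: the leading directions contribute little.* Let $\Sigma=\mathbb E[\phi\otimes\phi\mid G]$, and let $Q$ project onto its eigenspaces with eigenvalue greater than $L/N^2$. By (6), $\mathbb E\,\mathrm{rank}(Q)\le AN/L=\epsilon^2N$. Let
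$$Y=\sum_{i=b+1}^nQ\phi(Z_i)+\zeta,$$
where, given $G$, the vector $\zeta$ is an independent centered Gaussian with covariance $(n-b)Q\Sigma$.

The sum and the noise have the same covariance. Gaussians maximize entropy for a given covariance, so
$$I(S;Y\mid G)\le\tfrac{\ln2}2\,\mathbb E\,\mathrm{rank}(Q)\le\epsilon^2N .$$
Given $(G,Y)$, apply Marton's inequality to the conditional law of $(Z_{b+1},\dots,Z_n)$ and the product measure $P_\theta^{n-b}$. This produces an $S'$ with the correct law that is independent of $Y$ given $G$. By Jensen's inequality, its expected distance from $S$ is at most $\sqrt{n\,I(S;Y\mid G)/2}\le\epsilon n$.

Put $\alpha_2=(n-b)\,\mathbb E\|Q\phi\|^2$. Then $\mathbb E\langle m_n,Y\rangle=\alpha_2$ and $\mathbb E\|Y\|^2=2\alpha_2$. So (7) gives $\alpha_2\le2\omega$.

*Step 5: the probe.* Define
$$\psi(z)=\frac N{\s\qrt L}\,(\mathrm{Id}-Q)\phi(z)\,\mathbf 1[z\text{ light}].$$
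It has size $N$, by the definitions of light records and of $Q$. Steps 1, 3 and 4 give
$$\mathbb E\langle\psi(Z_n),\phi\rangle\ge\frac{\sigma-2(\alpha_1+\alpha_2)}{\sqrt L}\ge\frac{3\sigma}{4\sqrt L}.$$

Since $m_{n-1}$ is independent of $Z_n$ given $G$, we have $\mathbb E[m_n-m_{n-1}\mid G,Z_n]=\phi+u$, where $u=\mathbb E[m_n-m_{n-1}\mid G]$. By the probe condition and (5),
$$\mathbb E|\langle\psi(Z_n),u\rangle|\le(\mathbb E\|u\|^2)^{1/2}\le\sqrt{A/N}.$$
So for large $N$ we obtain $\mathbb EX_n\ge a:=\sigma/(2\sqrt L)$. ∎

### A.4 Combining the Lemmas

The condition $1/N\le\eta\le c$ ensures $N\ge N_0$ once $c$ is small. At each good time, use the probe of Lemma A.5 with $\tau=a/6$. At other times use any probe.

At a good time, $\mathbb EX_n^2\le N\,\mathbb E\|m_n-m_{n-1}\|^2\le A$. So (2) gives
$$\Pr[|X_n|\ge3\tau]\ge p:=a^2/(4A).$$

Set $w=\lceil K\eta N\rceil\le2K\eta N$, where $K\ge1$ is chosen below, and take $c$ small enough that $w\le vN/24$. Discard the good times with $n-w\le N$, those with $\eta_n>24\eta/v$, and those with $\eta_{n-w}>24\eta/v$. Each condition removes at most $vN/24$ times. By Lemma A.4, at least $vN/8$ remain.

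At a remaining time, apply Lemma A.1 with $\Pi=\mathrm{Id}$ and $B=N$. We have $\Delta\le2AK\eta$ and $\rho\le96\eta/v$. Also $1+3\sqrt{N/w}\le4/\sqrt{K\eta}$. Therefore
$$\mathrm{FPR}\le\frac{4AK+192/v}{\tau^2}\,\eta,\qquad\mathrm{TPR}\ge p-\frac{2AK\eta}{\tau^2}-\frac4\tau\sqrt{\frac{96}{vK}} .$$
Choose $K$ so that the last term is at most $p/4$. Then choose $c\le p/2$ so that the middle term is at most $p/4$. All these choices depend only on $v$ and $\beta$. This proves Theorem 1. ∎

## Appendix B. Proof of Theorem 2

We have $\langle k_x,u\rangle=(\Pi u)(x)$ and $\|k_x\|^2\le\kappa d$, so $k_x$ is a probe of size $\kappa d$. The estimator $\frac1N\sum_{i\le N}y_ik_{x_i}$ is unbiased for $\Pi\theta$ and has variance at most $d/N$. Hence $R_\Pi(N)\le d/N$.

We first bound the self-influence from below. Let $r=y_n-m_{n-1}(x_n)$. Both $r$ and $k_{x_n}$ are functions of the first $n$ records, so we may replace $m_n$ by $\theta$ inside the expectation:
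$$\mathbb E[rX_n]=\mathbb E\big[r\,\langle k_{x_n},\theta-m_{n-1}\rangle\big]=\mathbb E\big\langle\theta-m_{n-1},\,\Pi(\theta-m_{n-1})\big\rangle=R_\Pi(n-1).$$
The second equality averages over $y_n$ and then over $x_n$. Since $|r|\le2$, we get $\mathbb E|X_n|\ge a:=d/(2\kappa N)$. The threshold is $\tau=a/6$.

Set $w=\lceil K\xi d\rceil\le2K\xi d$, where $K\ge1$ is chosen below, and take $c$ small enough that $w\le d/2$. Let $n$ be uniform on $(N+w,2N]$, which contains at least $N/2$ times. Telescoping (1) gives the averaged bounds
$$\mathbb EX_n^2\le\kappa d\cdot\frac{2R_\Pi(N)}N\le\frac{2\kappa d^2}{N^2},\qquad
\mathbb E_n\Delta\le\frac{2wd}{N^2},\qquad
\mathbb E_n\rho\le\frac{8\xi d^2}{N^2}.\tag{8}$$
By (2), $\Pr[|X_n|\ge3\tau]\ge1/(32\kappa^3)$.

Average Lemma A.1 over $n$, using Jensen's inequality for $\sqrt\rho$. With absolute implied constants,
$$\mathrm{FPR}=O(\kappa^2K\xi),\qquad\mathrm{TPR}\ge\frac1{32\kappa^3}-O(\kappa^2K\xi)-O\big(\kappa^{3/2}/\sqrt K\big).$$
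Choose $K$ large and then $c$ small, both depending only on $\kappa$. ∎

## Appendix C. Proof of Theorem 3

We begin with the effect of subsampling.

**Lemma C.1.** *Let $n<t$, and let $u$ be the average of $m(Z_T)$ over all $T\subseteq[t]$ of size $n$. Let $u^{(j)}$ be the same average after $Z_j$ is replaced by a fresh record. Then*
$$\mathbb E\|u-u^{(j)}\|^2\le\frac{2V(n)}{t-n}.$$

*Proof.* We may assume $j\le t$. By (3), $u=\sum_{I\subseteq[t],\,|I|\le n}p_{|I|}h_{|I|}(Z_I)$, where $p_r=\binom nr/\binom tr\le(n/t)^r$. By orthogonality,
$$\mathbb E\|u-u^{(j)}\|^2=2\sum_{r\ge1}\binom{t-1}{r-1}p_r^2\,\mathbb E\|h_r\|^2=2\sum_{r\ge1}\frac rt\,p_rv_r .$$
Now use $rq^r\le1/(1-q)$ with $q=n/t$. ∎

**The learner.** Let $\ell=\lceil\gamma N\rceil\le2\gamma N$ and $M=\lceil N/\gamma\rceil\le2N/\gamma$. Split $(N,2N]$ into consecutive blocks $I_1,I_2,\dots$ of length $\ell$, the last possibly shorter. During $I_1$ and $I_2$, deploy the zero function. For each $i\ge1$ such that $I_{i+2}$ exists, proceed as follows.

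1. Let $n_i$ minimize $V$ over $I_i$, and let $t_i$ be the first time in $I_{i+2}$.
2. Form the average $u_i$ of Lemma C.1 with $(n,t)=(n_i,t_i)$.
3. Draw a sample $W_i$ of $M$ i.i.d. records from $P_{u_i/2}$.
4. Deploy $\hat u_i=\mathbb E[u_i\mid W_i]$ throughout $I_{i+2}$.

The model $\hat u_i$ is a fixed function of $W_i$, determined by the problem. By construction, $t_i-n_i\ge\ell$ and $\sum_i\ell V(n_i)\le N\bar V$.

We also need a divergence bound. For $[-1,1]$-valued $u,u'$, bounding KL by $\chi^2$ gives
$$\mathrm{KL}(P_{u/2}\,\|\,P_{u'/2})\le\|u-u'\|^2/3.\tag{9}$$

**Regret.** The inputs are independent of $\theta$ and the labels are binary, so
$$I(\theta;W_i)\le I(\theta;Z_1,\dots,Z_{2N})\le2N\ln2 .$$
By Jensen's inequality, $\mathbb E\|u_i-\mathbb E[u_i\mid\theta]\|^2\le V(n_i)$. So (9) gives $I(u_i;W_i\mid\theta)\le MV(n_i)/3$.

Apply Lemma A.2 with $g=T=u_i/2$ and no side information. Since $I(u_i;W_i)\le I(\theta;W_i)+I(u_i;W_i\mid\theta)$,
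$$\mathbb E\|\hat u_i-u_i\|^2\le\frac8M\,I(u_i;W_i)\le12\gamma+3V(n_i).$$

For $n\in I_{i+2}$, Jensen's inequality, exchangeability and (1) give
$$\mathbb E\|u_i-m_n\|^2\le R(n_i)-R(n)\le R(n-3\ell)-R(n).$$
These differences sum to at most $3\ell$ over all $n$. Each time in the first two blocks has $\eta_n\le1$. The regret is therefore at most
$$\frac{2\ell}N+2(12\gamma+3\bar V)+\frac{6\ell}N\le40\gamma+6\bar V .$$

**Advantage.** Give the informed attacker all the samples $W_i$, which determine the models. In the OUT case, exchange the names of $Z_j$ and the fresh record. The attacker then sees $(\theta,Z_1,\dots,Z_{2N})$ in both cases. The samples $W_i$ are generated from $u_i$ in the IN case and from $u_i^{(j)}$ in the OUT case.

By convexity of KL, (9) and Lemma C.1, the divergence between the two views is at most
$$\sum_i\frac M3\cdot\frac{2V(n_i)}\ell\le\frac{2MN\bar V}{3\ell^2}\le\frac{4\bar V}{3\gamma^3}.$$
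Pinsker's inequality bounds the advantage by $\sqrt{\bar V/\gamma^3}$. For the last claim of the theorem, take $\gamma=\max\{\bar V^{1/5},1/N\}$. ∎

## Appendix D. Additional Theoretical Analysis

### D.1 Histograms: Proof of Proposition 5

Suppose a cell holds $K$ of the first $n$ records, so that $K\sim\mathrm{Bin}(n,1/d)$. The Bayes prediction there is the sum of their labels divided by $K+2$. Given $K$, its mean squared error is $2/(3(K+2))$. Given $K$ and $\theta$, its variance is $K(1-\theta(x)^2)/(K+2)^2$. Thus
$$R(n)=\tfrac23\,\mathbb E\frac1{K+2},\qquad\tfrac23\,\mathbb E\frac K{(K+2)^2}\le V(n)\le R(n)\le\frac dn .$$
By (2) and Markov's inequality, $n/(2d)\le K\le16n/d$ with probability at least $1/16$. This gives $\bar V=\Theta(d/N)$.

Jensen's inequality gives $R(2N)\ge d/(6N)$. The normalized cell indicators span all functions and satisfy $\sum_le_l(x)^2=d$. So Theorem 2 applies with $\kappa=6$.

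*Parts 1 and 3.* Suppose the models depend on a group of $k$ records only through their counts $(C_z)_{z\in[d]\times\{\pm1\}}$. Give the attacker $\theta$, these counts, and all records outside the group. The likelihood ratio between a target from the group and a fresh target is $\Lambda=C_z/(kP_\theta(z))$. In the OUT case,
$$\mathbb E[(\Lambda-1)^2\mid\theta]=\sum_z\frac{1-P_\theta(z)}k\le\frac{2d}k .$$
Cauchy–Schwarz then gives $\mathrm{TPR}\le\mathrm{FPR}+\sqrt{2d\,\mathrm{FPR}/k}$.

For part 1, take the group $Z_{b+1},\dots,Z_n$, which has $k\ge N/2$. For part 3, take the target's update set, which has $k=t$. Records in a final incomplete update set are never used. The regret is at most $tR(N)/N\le\xi(d/N)^2$.

*Part 2.* Use the probe $k_x$. Let $K$ now count the earlier records in the cell $x_n$. Then
$$|X_n|=\frac{|y_n-m_{n-1}(x_n)|}{K+3}\ge\frac2{(K+3)^2}.$$
Since $\mathbb EK\le2N/d$ is bounded, $\Pr[|X_n|\ge3\tau]\to1$ as $\tau\to0$, uniformly in $n$ and $N$.

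Let $\eta$ be the larger of the regret and $1/N$. Take $w=\lceil\sqrt\eta\,N\rceil$ and $\tau=\eta^{1/8}$. As in (8), $\mathbb E_n\Delta=O(\sqrt\eta)$ and $\mathbb E_n\rho=O(\eta)$. By Lemma A.1, the average FPR is $O(\eta^{1/4})$ and the average TPR is at least $1-o(1)-O(\eta^{1/8})$. ∎

### D.2 Rotation-Invariant Priors: Proof of Proposition 6

The coordinate functions are orthonormal, so we identify $\Pi\theta$ with a vector $a\in\mathbb R^d$. Condition on $\|a\|$, which we may assume positive. The direction of $a$ is then uniform. The inputs remain independent of $\theta$, so $I(a;Z_1,\dots,Z_{2N})\le2N\ln2$.

For $r<1$, a ball of radius $r\|a\|$ covers at most an $r^{d-1}$ fraction of the sphere of radius $\|a\|$. By Fano's inequality, every estimator $\hat a$ satisfies
$$\Pr\big[\|\hat a-a\|\le r\|a\|\big]\le\frac{(2N+1)\ln2}{(d-1)\ln(1/r)} .$$
The right side equals $1/2$ for $r=2^{-2(2N+1)/(d-1)}$. So the conditional mean squared error is at least $r^2\|a\|^2/2$. Averaging over $\|a\|$ proves the proposition. ∎
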